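# Quantitative Global Convergence of the Sinkhorn Divergence Flow on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn divergence is the debiased entropic optimal transport cost, and its Wasserstein gradient flow drives several generative models. At a fixed regularization $\varepsilon$, convergence of this flow to its target is known between Gaussians and has remained open for general densities. We prove convergence on the $d$-dimensional torus for arbitrary smooth positive initial and target densities, with no closeness assumption, for every $\varepsilon$ below a threshold that depends on the two densities. Without this threshold, we prove local convergence. The divergence decays as $o(1/t)$, and the density converges in every $C^j$ norm faster than any power of $1/\log t$. In general, neither rate can be improved by a power of $t$. We also show that $n$ independently initialized particles reach a divergence smaller than any power of $1/n$.

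## 1 Introduction

The Sinkhorn divergence $S_\varepsilon(\mu,\nu)$ compares two probability measures through entropic optimal transport, with a correction that makes it vanish exactly when $\mu=\nu$ [GPC18, FSV+19]. Moving the particles of $\mu$ by gradient descent on this loss gives a flow $(\mu_t)$ of probability measures. It is a standard model of distribution matching, and it underlies recent one-step generators [HLG+26, HKP+26].

We study whether $\mu_t$ converges to $\nu$ when $\varepsilon>0$ is held fixed. We work with the quadratic cost and periodic boundary conditions, in any dimension.

**What is known: well-posedness and the Gaussian case.** Carlier, Chizat and Laborde [CCL24] constructed the flow on compact convex domains and raised the question of its convergence. Hardion and Lacombe [HL26] answered it when both measures are Gaussian. In that case the flow converges if the initial covariance is nonsingular, and it can fail otherwise. For general compactly supported measures, Feng [Fen26] bounds the long-time Wasserstein error.

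**What is not known: convergence to a general target.** The Gaussian flow is finite-dimensional. In infinite dimension, the velocity sees the frequency $\xi$ of $\mu_t-\nu$ only through a factor of about $e^{-\varepsilon|\xi|^2/2}$, so the linearized equation has no spectral gap. The unregularized flow does converge, but comparing with it leaves an error that depends on $\varepsilon$ and does not vanish with time. To our knowledge, even local convergence to a general smooth target has not appeared in the literature. This leaves the question:

> *At fixed regularization, does the Sinkhorn divergence flow converge to a general target density, and how fast?*

**Main results.** Theorem 2.1 gives a positive answer for any two smooth positive densities on the torus, once $\varepsilon$ is small enough in terms of these densities. The error first decreases exponentially, down to a level below any power of $\varepsilon$. It then tends to zero in a much slower second phase. Theorem 2.2 describes the second phase and does not need $\varepsilon$ to be small. Proposition 2.3 shows that the slowdown really occurs.

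Theorem 2.4 treats the particle system. With $n$ independent initial particles, the expected divergence is $O(1/t+n^{-q})$ for every $q$. By comparison, $n$ independent samples from the target itself have divergence of order $1/n$ [GLN22].

**Related work.** The Hessian of $S_\varepsilon$ on the diagonal appears in [GLN22, LLM+24]. Lipschitz stability of the entropic potentials is proved in [CCL24]. We need, and prove, a version whose constant is polynomial in $1/\varepsilon$. Laplace asymptotics for the Sinkhorn equations on the torus were used by Berman [Ber20].

For Riesz kernels, Chizat, Colombo, Colombo and Fernández-Real prove local polynomial convergence of kernel discrepancy flows [CCCF26a] and of Stein variational gradient flow [CCCF26b]. We use their scheme of interpolating a weak dissipation against a high Sobolev norm, and controlling that norm through the time integral of the Lipschitz norm of the velocity. Lin and Rigollet [LR26] obtain $o(1/t)$ energy decay for kernel discrepancies with uniform target. Logarithmic lower bounds for Gaussian drifting, a different dynamics, are given in [SA26]. Combining a high-order approximate solution with a crude stability estimate is a classical device [Str64].

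**Organization.** Section 2 states the results and outlines the argument. Section 3 proves the two convergence theorems from a sequence of lemmas, and Section 4 discusses limitations. The appendix contains the remaining proofs.

## 2 Setting and main results

### 2.1 Setting

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. We identify measures with their densities and write $W_1,W_2$ for the Wasserstein distances. Let $\varepsilon\in(0,1]$; another upper bound would only change constants. Let $K=e^{\varepsilon\Delta/2}$, which is convolution with the periodic Gaussian

$$k(x)=\sum_{\xi\in\mathbb Z^d}e^{-\varepsilon|\xi|^2/2}e^{i\xi\cdot x}=\Big(\frac{2\pi}{\varepsilon}\Big)^{d/2}\sum_{\xi\in\mathbb Z^d}e^{-|x+2\pi\xi|^2/(2\varepsilon)}.$$

The periodic form of the quadratic cost is $c_\varepsilon(x,y)=-\varepsilon\log k(x-y)$. Up to a constant, it is the soft minimum of $\frac12|x-y+2\pi\xi|^2$ over all lifts. Set

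$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c_\varepsilon\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu),$$

$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

The kernel $k$ is smooth and positive, with positive Fourier coefficients. We may therefore use the following facts from [FSV+19]. The Schrödinger system

$$e^{f/\varepsilon}K(e^{g/\varepsilon}\nu)=1,\qquad e^{g/\varepsilon}K(e^{f/\varepsilon}\mu)=1\qquad\text{on }\mathbb T^d\tag{2.1}$$

has a solution $(f_{\mu\nu},g_{\mu\nu})$, unique up to adding $(c,-c)$. For the pair $(\mu,\mu)$ there is a unique symmetric solution $(p_\mu,p_\mu)$. The functional $S:=S_\varepsilon(\cdot,\nu)$ is nonnegative, vanishes only at $\nu$, and is convex along linear interpolations. Its first variation is $\varphi[\mu]:=f_{\mu\nu}-p_\mu$. In particular,

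$$\int\varphi[\mu]\,d(\mu'-\mu)\le S(\mu')-S(\mu)\le\int\varphi[\mu']\,d(\mu'-\mu).\tag{2.2}$$

The Sinkhorn divergence flow is

$$\partial_t\mu_t=\operatorname{div}(\mu_t\nabla\varphi_t),\qquad\varphi_t:=\varphi[\mu_t].\tag{2.3}$$

By Lemma 3.1 below, $\mu\mapsto\nabla\varphi[\mu]$ is bounded and Lipschitz from $W_1$ to every $C^j$. The usual fixed-point argument for characteristics then gives a unique global solution from any probability measure. It has the form $\mu_t=(X_t)_\#\mu_0$, where $X_t$ is the flow of $-\nabla\varphi_t$, so smoothness and positivity are preserved. The Lipschitz bound and (2.2) also give

$$\frac{d}{dt}S(\mu_t)=-I(t)^2,\qquad I(t):=\|\nabla\varphi_t\|_{L^2(\mu_t)}.\tag{2.4}$$

Throughout, the target $\nu$ is a positive $C^\infty$ probability density.

### 2.2 Statement of the main results

**Theorem 2.1 (Global convergence at small fixed regularization).** *Let $\mu_0$ be a positive $C^\infty$ probability density. There is $\varepsilon_0=\varepsilon_0(\mu_0,\nu)>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$ and all $j,q\in\mathbb N$,*

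$$\|\mu_t-\nu\|_{C^j}+(1+t)\|\nabla\varphi_t\|_{C^j}+(1+t)S(\mu_t)\le\frac{C}{\log^q(e+t)}\qquad\forall t\ge0,\tag{2.5}$$

*where $C=C(\mu_0,\nu,\varepsilon,j,q)$. Moreover, there is $C_0=C_0(\mu_0,\nu)$ such that, for every $q$ and all $\varepsilon$ small enough in terms of $\mu_0,\nu,q$,*

$$\|\mu_t-\nu\|_{C^1}\le C_0e^{-t/2}+\varepsilon^q\qquad\forall t\ge0.\tag{2.6}$$

By (2.5), the velocity is integrable in time in every $C^j$. Hence $X_t$ converges smoothly to a diffeomorphism $X_\infty$ that pushes $\mu_0$ to $\nu$.

**Theorem 2.2 (Local convergence at any regularization).** *Let $m_0=\lfloor d/2\rfloor+9$. There are $\beta=\beta(d)>0$ and $c=c(\nu)>0$ with the following property. If $\varepsilon\in(0,1]$ and $\mu_0$ is a smooth probability density with $\|\mu_0-\nu\|_{H^{m_0}}\le c\,\varepsilon^\beta$, then (2.5) holds and*

$$\sup_{t\ge0}\|\mu_t-\nu\|_{C^1}\le c^{-1}\varepsilon^{-\beta}\|\mu_0-\nu\|_{H^{m_0}}.\tag{2.7}$$

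**Proposition 2.3 (Sharpness of the powers of $t$).** *In either theorem, suppose that $\nu$ is real analytic and $\mu_0$ is not. Then, for every $a>0$,*

$$\limsup_{t\to\infty}t^{1+a}S(\mu_t)=\infty,\qquad\limsup_{t\to\infty}t^{a}W_2(\mu_t,\nu)=\infty.$$

**Theorem 2.4 (Particle approximations).** *Let $\mu_0,\nu,\varepsilon$ be as in Theorem 2.1 or 2.2. For every $q$ there is $C$ such that the solution $\mu'_t$ started from any probability measure $\mu'_0$ satisfies*

$$S(\mu'_t)\le\frac{C}{1+t}+C\,W_2(\mu'_0,\mu_0)^q\qquad\forall t\ge0.$$

*If $\mu_0'$ is the empirical measure of $n$ independent samples from $\mu_0$, then $\mathbb E\,S(\mu'_t)\le C_q\big((1+t)^{-1}+n^{-q}\big)$ for every $q$.*

### 2.3 Link with kernel discrepancies and ideas of the proof

Near $\nu$, the divergence is comparable to a Gaussian kernel discrepancy with a smooth weight. For uniform $\nu$, the linearized flow damps the frequency $\xi$ at rate

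$$\frac{\varepsilon|\xi|^2/2}{\sinh(\varepsilon|\xi|^2/2)}.$$

At time $t$ it has therefore resolved frequencies up to about $\sqrt{(\log t)/\varepsilon}$. Each derivative of the error gains only a factor $(\log t)^{-1/2}$. A few such factors are nevertheless enough to make a velocity of size $1/t$ integrable. We let the top Sobolev norm grow like a fixed power of $\log t$ and offset this growth by the decay of lower norms. This proves local convergence, in a neighborhood of radius polynomial in $\varepsilon$.

It remains to enter that neighborhood. At $\varepsilon=0$ the flow is a displacement interpolation. We correct it to arbitrary order in $\varepsilon$, and debiasing makes every corrector of the density vanish as $t\to\infty$. The true flow stays close to this approximation for a time of order $\log(1/\varepsilon)$. Indeed, the linear term that could cause growth at a rate polynomial in $1/\varepsilon$ has a favorable sign, by (2.2).

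## 3 Proof of the main results

We write $x\lesssim y$ for $x\le C\varepsilon^{-C'}y$. The exponent $C'$ depends only on $d$ and the regularity indices in the estimate. The factor $C$ may also depend on $\nu$ and on the density bound $\Lambda$, when one is present. Sobolev norms have Fourier weights $(1+|\xi|^2)^{j/2}$.

For $\sigma$ of zero mass, let $\|\sigma\|_*=\sup\{\langle\sigma,h\rangle:\|\nabla h\|_\infty\le1\}$. Thus $\|\mu-\mu'\|_*=W_1(\mu,\mu')$ and $\|\sigma\|_*\le C\|\sigma\|_{H^{-1}}$.

### 3.1 Basic estimates on the potentials

The first two lemmas are proved in Appendix A.

**Lemma 3.1.** *For every probability measure $\mu$ and every $j$, we have $\|\nabla\varphi[\mu]\|_{C^j}\lesssim1$. If $\bar\mu$ is a probability density with $\Lambda^{-1}\le\bar\mu\le\Lambda$, then*

$$\|\nabla f_{\mu\nu}-\nabla f_{\bar\mu\nu}\|_{C^j}+\|\nabla p_\mu-\nabla p_{\bar\mu}\|_{C^j}\lesssim W_1(\mu,\bar\mu).$$

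*With some constant $C(d,j,\varepsilon)$, the same bound holds for all probability measures $\bar\mu$.*

Let $b=e^{p_\nu/\varepsilon}$, so that $bK(b\nu)=1$. Define

$$H\sigma=bK(b\sigma),\qquad Ph=H(\nu h),\qquad G=\varepsilon(\mathrm{Id}-P^2)^{-1}H.$$

The operator $P$ is Markov, self-adjoint and nonnegative on $L^2(\nu)$. If $\sigma$ has zero mass, then $\int H\sigma\,d\nu=0$. The inverse in $G$ is taken on functions of zero $\nu$-mean.

**Lemma 3.2.** *The operator $G$ is well defined, and $\|b^{\pm1}\|_{C^j}\lesssim1$ and $\|G\sigma\|_{C^j}\lesssim\|\sigma\|_*$. There is $\delta_*>0$, with $\delta_*^{-1}\lesssim1$, such that whenever $\sigma=\mu-\nu$ satisfies $\|\sigma\|_*\le\delta_*$,*

$$\|\nabla\varphi[\mu]-\nabla G\sigma\|_{C^j}\lesssim\|\sigma\|_*\,\|\nabla\varphi[\mu]\|_\infty.\tag{3.1}$$

The factor $\|\nabla\varphi[\mu]\|_\infty$ in (3.1) is essential. A remainder of size $\|\sigma\|_*^2$ would not be integrable in time.

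**Lemma 3.3.** *Let $\mu_t$ solve (2.3), and let $\tilde\mu_t$ solve*

$$\partial_t\tilde\mu_t=\operatorname{div}\big(\tilde\mu_t(\nabla\varphi[\tilde\mu_t]+\zeta_t)\big),\tag{3.2}$$

*where $\zeta$ is continuous in time with values in $C^1$. Put $\psi_t=\varphi[\mu_t]-\varphi[\tilde\mu_t]$. There is a locally Lipschitz function $W(t)\ge W_2(\mu_t,\tilde\mu_t)$, with equality at $t=0$, such that for almost every $t$*

$$W'\le\big(\|\nabla^2\varphi[\tilde\mu_t]\|_\infty+\|\nabla^2\psi_t\|_\infty\big)W+\|\zeta_t\|_\infty.\tag{3.3}$$

*Proof.* Lift an optimal initial coupling to $\mathbb R^d$. Move its components $Y_t,\tilde Y_t$ along the two velocity fields, and set $W^2=\mathbb E|Y_t-\tilde Y_t|^2$. Then

$$\tfrac12(W^2)'\le\|\nabla^2\varphi[\tilde\mu_t]\|_\infty W^2+\|\zeta_t\|_\infty W+\mathbb E\big[(\tilde Y_t-Y_t)\cdot\nabla\psi_t(Y_t)\big].$$

By Taylor's formula, the last term is at most $-\int\psi_t\,d(\mu_t-\tilde\mu_t)+\frac12\|\nabla^2\psi_t\|_\infty W^2$. The integral is nonnegative by (2.2). ∎

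### 3.2 Controls on decay and regularity

Set

$$\ell(t)=\sqrt{\log(e+t)},\qquad w_a(t)=\frac{\ell(t)^a}{1+t}.$$

The weight $w_a$ is integrable when $a<-2$, and $\int_0^tw_1\le C\ell(t)^3$. On $[t/2,t]$, each weight is comparable to its value at $t$.

Let $L\sigma=-\operatorname{div}(\nu\nabla G\sigma)$. The next lemma is proved in Appendix B.

**Lemma 3.4.** *Let $j\ge0$ and $r\ge-1$ be integers. For $\sigma$ of zero mass and $t\ge0$,*

$$\|\nabla G\sigma\|_{H^j}\lesssim\ell(t)^j\|\nabla G\sigma\|_{L^2}+(1+t)^{-2}\|\sigma\|_*,\tag{3.4}$$

$$\|e^{-tL}\sigma\|_{H^{-1}}\lesssim\ell(t)^{-r-1}\|\sigma\|_{H^r},\tag{3.5}$$

$$\|\nabla Ge^{-tL}\sigma\|_{H^j}\lesssim w_{j-r-1}(t)\|\sigma\|_{H^r}.\tag{3.6}$$

For a smooth solution of (2.3), write $\sigma_t=\mu_t-\nu$. Let $D(T)$ be the smallest $D$ such that, on $[0,T]$,

$$\|\sigma_t\|_{C^1}\le D\,\ell(t)^{-3},\qquad\|\nabla\varphi_t\|_{C^1}\le D\,w_{-6}(t).$$

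Let $B_m(T)$ be the smallest $B$ such that, on $[0,T]$,

$$\|\nabla\varphi_t\|_{H^j}\le B\,w_{j-m}(t)\quad(0\le j\le m+1),\qquad\|\sigma_t\|_{H^j}\le B\,\ell(t)^{j+3-m}\quad(-1\le j\le m).\tag{3.7}$$

Both are finite and continuous in $T<\infty$. By Sobolev interpolation, only the endpoint values of $j$ need to be checked in (3.7).

**Lemma 3.5.** *For every integer $m\ge3$ there is $\delta_m>0$, with $\delta_m^{-1}\lesssim1$, such that $D(T)\le\delta_m$ implies $B_m(T)\lesssim\|\sigma_0\|_{H^m}$, uniformly in $T$.*

*Proof.* Write $B=B_m(T)$, $D=D(T)$ and $Z=\|\sigma_0\|_{H^m}+BD$. We may assume that $D\le1$ and that (3.1) applies. With $Q_t=\varphi_t-G\sigma_t$, the equation reads

$$\partial_t\sigma_t=-L\sigma_t+R_t,\qquad R_t=\operatorname{div}(\sigma_t\nabla\varphi_t)+\operatorname{div}(\nu\nabla Q_t).$$

**Step 1: The remainder.** By (3.1), $\|\nabla Q_t\|_{H^{m+1}}\lesssim BD\,w_{-m-4}(t)$. The product estimate

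$$\|\sigma\nabla\varphi\|_{H^{r+1}}\le C\|\sigma\|_{H^{r+1}}\|\nabla\varphi\|_\infty+C\|\sigma\|_\infty\|\nabla\varphi\|_{H^{r+1}}$$

then gives

$$\|R_t\|_{H^r}\lesssim BD\,w_{r-m-2}(t),\qquad-1\le r\le m-1.\tag{3.8}$$

**Step 2: The velocity.** Duhamel's formula gives

$$\nabla\varphi_t=\nabla Ge^{-tL}\sigma_0+\int_0^t\nabla Ge^{-(t-s)L}R_s\,ds+\nabla Q_t.$$

In $H^{m+1}$, apply (3.6) and (3.8) with $r=m-1$. The integral is

$$\lesssim BD\int_0^tw_1(t-s)w_{-3}(s)\,ds\lesssim BD\big(w_1(t)+w_{-3}(t)\ell(t)^3\big)\lesssim BD\,w_1(t).$$

In $L^2$, use $r=m-1$ for $s\le t/2$ and $r=2$ for $s\ge t/2$. The integral is

$$\lesssim BD\int_0^{t/2}w_{-m}(t-s)w_{-3}(s)\,ds+BD\int_{t/2}^tw_{-3}(t-s)w_{-m}(s)\,ds\lesssim BD\,w_{-m}(t).$$

Bounding the initial term by (3.6) with $r=m$, we obtain

$$\|\nabla\varphi_t\|_{H^{m+1}}\lesssim Z\,w_1(t),\qquad\|\nabla\varphi_t\|_{L^2}\lesssim Z\,w_{-m}(t).\tag{3.9}$$

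**Step 3: The density.** Use (3.5) in Duhamel's formula for $\sigma_t$, with $r=m-1$ for $s\le t/2$ and $r=-1$ for $s\ge t/2$. This gives $\|\sigma_t\|_{H^{-1}}\lesssim Z\ell(t)^{-m}$.

For the top norm, write $\partial_t\sigma=\nabla\varphi\cdot\nabla\sigma+\sigma\Delta\varphi+\operatorname{div}(\nu\nabla\varphi)$. We use integration by parts, the product estimate, and the commutator inequality [KP88]

$$\|\partial^\alpha(uv)-u\,\partial^\alpha v\|_{L^2}\le C\big(\|\nabla u\|_\infty\|v\|_{H^{m-1}}+\|u\|_{H^m}\|v\|_\infty\big),\qquad|\alpha|\le m.$$

They yield, with $C$ independent of $\varepsilon$,

$$\frac d{dt}\|\sigma_t\|_{H^m}\le C\|\nabla\varphi_t\|_{C^1}\|\sigma_t\|_{H^m}+C(1+\|\sigma_t\|_{C^1})\|\nabla\varphi_t\|_{H^{m+1}}.$$

Since $\int_0^T\|\nabla\varphi_t\|_{C^1}dt\le CD\le C$, Grönwall's inequality and (3.9) give $\|\sigma_t\|_{H^m}\lesssim Z\ell(t)^3$.

The four endpoint bounds show that $B\lesssim\|\sigma_0\|_{H^m}+BD$. For $D\le\delta_m$ the last term is absorbed. ∎

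The last ingredient is proved in Appendix C.

**Lemma 3.6.** *Let $\mu_0$ be a smooth positive probability density and let $j\ge1$. There is $\Lambda=\Lambda(\mu_0,\nu,j)$ with the following property. For every $q$, and all $\varepsilon$ small enough in terms of $\mu_0,\nu,j,q$, there is a smooth solution $\tilde\mu$ of (3.2) with $\tilde\mu_0=\mu_0$ such that, for all $t\ge0$,*

$$\tilde\mu_t\ge\Lambda^{-1},\qquad\|\tilde\mu_t\|_{C^j}+\|\nabla\varphi[\tilde\mu_t]\|_{C^j}\le\Lambda,\qquad\|\tilde\mu_t-\nu\|_{C^j}\le\Lambda e^{-t/2},\qquad\|\zeta_t\|_{C^j}\le\varepsilon^q.$$

### 3.3 Proof of the convergence theorems

*Proof of Theorem 2.2.* Let $s_0=\lfloor d/2\rfloor+2$, so that $H^{s_0}\subset C^1$ and $m_0=s_0+7$. If $D(T)\le\delta_{m_0}$, Lemma 3.5 gives, on $[0,T]$,

$$\|\sigma_t\|_{C^1}\lesssim\|\sigma_0\|_{H^{m_0}}\,\ell(t)^{-4},\qquad\|\nabla\varphi_t\|_{C^1}\lesssim\|\sigma_0\|_{H^{m_0}}\,w_{-7}(t).\tag{3.10}$$

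In particular $D(T)\lesssim\|\sigma_0\|_{H^{m_0}}$. The same bound holds for $D(0)$ by Lemma 3.1, since $\nabla\varphi[\nu]=0$. Choose $c$ and $\beta$ so that both bounds are below $\delta_{m_0}/2$. By continuity, $D(T)$ never reaches $\delta_{m_0}$. Thus (3.10) holds for all $t$, which proves (2.7).

Now fix any $m\ge m_0$ and restart the solution at a time $T_0$. We have

$$\ell(T_0+t)^{-4}\le\ell(T_0)^{-1}\ell(t)^{-3},\qquad w_{-7}(T_0+t)\le\ell(T_0)^{-1}w_{-6}(t).$$

Hence the restarted solution satisfies $D\le\delta_m$ on every time interval once $T_0$ is large. By Lemma 3.5, (3.7) holds for it on $[0,\infty)$ with a finite $B$, and therefore also for the original solution.

Since $m$ is arbitrary, Sobolev embedding bounds the first two terms of (2.5). For the third, (2.2) gives

$$S(\mu_t)\le\int\varphi_t\,d\sigma_t\le\|\nabla\varphi_t\|_\infty\|\sigma_t\|_*.\tag{3.11}$$

This completes the proof. ∎

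*Proof of Theorem 2.1.* Given $q\ge1$, set $q_1=q+\beta+1$ and $t_\varepsilon=2q_1\log(1/\varepsilon)$. Take $\tilde\mu$ from Lemma 3.6, with $j=m_0+1$ and an exponent $q_2$ to be chosen. In this proof $C$ depends only on $\mu_0$ and $\nu$. In particular, it depends on neither $\varepsilon$ nor $q_2$.

Apply Lemma 3.3, with $W(0)=0$. As long as $\|\nabla\psi_t\|_{C^j}\le1$, we get $W(t)\le\varepsilon^{q_2}e^{Ct}$. Lemma 3.1 then gives

$$\|\nabla\psi_t\|_{C^j}\lesssim\varepsilon^{q_2}e^{Ct}.$$

Since $e^{Ct_\varepsilon}=\varepsilon^{-2Cq_1}$, a large $q_2$ and a small $\varepsilon$ make this bound less than $1/2$ up to time $t_\varepsilon$. By continuity it holds on all of $[0,t_\varepsilon]$.

The difference $\eta=\mu-\tilde\mu$ solves

$$\partial_t\eta=\operatorname{div}(\eta\nabla\varphi_t)+\operatorname{div}\big(\tilde\mu(\nabla\psi-\zeta)\big),\qquad\eta_0=0,$$

and $\|\nabla\varphi_t\|_{C^j}\le\Lambda+1$ on this interval. The $H^{m_0}$ energy estimate gives $\|\eta_t\|_{H^{m_0}}\lesssim\varepsilon^{q_2}e^{Ct}$. After increasing $q_2$, this is at most $\varepsilon^{q_1}=e^{-t_\varepsilon/2}$. Therefore

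$$\|\mu_t-\nu\|_{H^{m_0}}\le Ce^{-t/2},\qquad0\le t\le t_\varepsilon.$$

At time $t_\varepsilon$ the right-hand side is $C\varepsilon^{q+\beta+1}$. For small $\varepsilon$, Theorem 2.2 applies from that time on. It gives (2.5), and (2.7) gives $\|\mu_t-\nu\|_{C^1}\le\varepsilon^q$ for $t\ge t_\varepsilon$. This proves (2.6). The threshold obtained for $q=1$ is $\varepsilon_0$. ∎

Theorem 2.4 and Proposition 2.3 are proved in Appendices D and E.

## 4 Conclusion and limitations

At small fixed regularization, the Sinkhorn divergence flow converges between any two smooth positive densities on the torus. We have also identified the optimal powers of $t$ in its rates. Three questions are not addressed here.

- **From small to arbitrary regularization.** Our threshold $\varepsilon_0$ depends on both densities and is not explicit. Above it, we prove only local convergence. We do not track the dependence of constants on the dimension.
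- **From the torus to $\mathbb R^d$.** The stability of the potentials and the construction of the correctors use positive lower bounds on the densities. Tails and boundaries require further estimates.
- **From the flow to training algorithms.** Theorem 2.4 allows finitely many particles, but it assumes continuous time, exact potentials and access to $\nu$. Minibatches and parametric generators are not covered.

## Appendix

**Contents of the appendix:**

- Appendix A: Stability and linearization of the potentials
- Appendix B: Estimates for the linearized flow
- Appendix C: Approximate solutions of arbitrary order
- Appendix D: Rough initial data
- Appendix E: Sharpness of the rates

## A Stability and linearization of the potentials

*Proof of Lemma 3.1.*

**Step 1: A priori bounds.** We first claim that $|\partial^\alpha k|\le C_\alpha\varepsilon^{-|\alpha|}k$. Differentiating the Gaussian centered at $-2\pi\xi$ produces a factor of at most $C_\alpha\varepsilon^{-|\alpha|}(1+|x+2\pi\xi|)^{|\alpha|}$. For $x\in[-\pi,\pi]^d$ and $\varepsilon\le1$, the ratio of this Gaussian to the one centered at $0$ is at most $e^{-(|x+2\pi\xi|^2-|x|^2)/2}$. Summing over $\xi$ proves the claim.

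The same inequality then holds for $K$ applied to any positive measure. By (2.1), all potentials satisfy

$$|\partial^\alpha(f/\varepsilon)|+|\partial^\alpha(g/\varepsilon)|\le C_\alpha\varepsilon^{-|\alpha|},\qquad\alpha\ne0.\tag{A.1}$$

This proves the first assertion of the lemma.

Fix probability densities $\bar\mu,\bar\nu$ with values in $[\Lambda^{-1},\Lambda]$, with potentials $(\bar f,\bar g)$. Set

$$\varpi(x,y)=e^{(\bar f(x)+\bar g(y))/\varepsilon}k(x-y).$$

Then $|\partial^\alpha\varpi|\le C_\alpha\varepsilon^{-|\alpha|}\varpi$, so $\varpi$ varies by a bounded factor on balls of radius $\varepsilon$. Since $\int\varpi(x,\cdot)\,d\bar\nu=1$, it follows that $\varpi\le C\varepsilon^{-d}$. Hence $\|\varpi\|_{C^j}\lesssim1$. Define

$$H\eta=\int\varpi(\cdot,y)\,d\eta(y),\qquad H^*\eta=\int\varpi(x,\cdot)\,d\eta(x),\qquad Pv=H(v\bar\nu),\qquad P^*u=H^*(u\bar\mu).$$

When $\bar\mu=\bar\nu=\nu$, these are the operators of Section 3.1.

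**Step 2: A polynomial spectral gap.** Call $z=(u,v)$ *normalized* if $\int u\,d\bar\mu=\int v\,d\bar\nu$. Put $\mathcal Az=(u+Pv,\,v+P^*u)$. In $L^2(\bar\mu)\times L^2(\bar\nu)$,

$$\mathcal E:=\langle\mathcal Az,z\rangle=\iint(u(x)+v(y))^2\,\varpi\,d\bar\mu\,d\bar\nu.$$

For each $x$ there is $y$ with $\varpi(x,y)\ge1$, and then $\varpi\ge c$ on $B_\varepsilon(x)\times B_\varepsilon(y)$. Integrate the inequality

$$(u(x')-u(x''))^2\le2(u(x')+v(y'))^2+2(u(x'')+v(y'))^2$$

over $x',x''\in B_\varepsilon(x)$ and $y'\in B_\varepsilon(y)$, and then over $x$. This gives

$$\iint_{|x'-x''|\le\varepsilon}(u(x')-u(x''))^2\,dx'dx''\lesssim\mathcal E.$$

By Plancherel, the left-hand side is at least $c\,\varepsilon^{d+2}\sum_{\xi\ne0}|\hat u_\xi|^2$. The same argument applies to $v$. By Jensen's inequality, $(\int u\,d\bar\mu+\int v\,d\bar\nu)^2\le\mathcal E$.

For normalized $z$ we conclude that $\|z\|_{L^2}^2\lesssim\mathcal E$, and so $\|z\|_{L^2}\lesssim\|\mathcal Az\|_{L^2}$. The operators $P,P^*$ map $L^2$ to $C^j$ with norm $\lesssim1$. Hence

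$$\|z\|_{C^j}\lesssim\|\mathcal Az\|_{C^j}\qquad\text{for normalized }z.\tag{A.2}$$

**Step 3: Perturbation.** Consider probability measures $\bar\mu+\eta_1$ and $\bar\nu+\eta_2$, and let $\delta=\|\eta_1\|_*+\|\eta_2\|_*$. Write their potentials as $(\bar f,\bar g)+\varepsilon z$, with $z=(u,v)$ normalized. Equation (2.1) becomes

$$e^{-u}=Pe^v+H(e^v\eta_2),\qquad e^{-v}=P^*e^u+H^*(e^u\eta_1).$$

With $E(s)=e^s-1-s$, this reads

$$\mathcal Az=-(H\eta_2,H^*\eta_1)+\mathcal N.\tag{A.3}$$

The first component of $\mathcal N$ is $E(-u)-PE(v)-H((e^v-1)\eta_2)$, and the second is symmetric.

We have $\|H(h\eta_2)\|_{C^j}\lesssim\|h\|_{C^1}\delta$. For $\|u\|_\infty\le1$, the chain rule and interpolation give $\|E(-u)\|_{C^j}\le C\|u\|_\infty\|u\|_{C^j}$. Thus, if $\|z\|_{C^1}\le1$ and $j\ge1$,

$$\|\mathcal N\|_{C^j}\lesssim\|z\|_{C^1}(\|z\|_{C^j}+\delta),\qquad\|z\|_{C^j}\le C_j\big(\delta+\|z\|_{C^1}\|z\|_{C^j}\big),\tag{A.4}$$

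where $1\le C_1\le C_j\lesssim1$.

Replace $\eta_i$ by $\theta\eta_i$, with $\theta\in[0,1]$. The corresponding $z$ is continuous in $\theta$ with values in $C^1$, by (A.1), Arzelà–Ascoli and uniqueness. It vanishes at $\theta=0$. If $0<\delta<(4C_1C_j)^{-1}$, then (A.4) with $j=1$ prevents $\|z\|_{C^1}$ from reaching $2C_1\delta$. Absorbing the last term of (A.4) gives

$$\|z\|_{C^j}\lesssim\delta.\tag{A.5}$$

For larger $\delta$, (A.5) follows from $\|z\|_{C^j}\lesssim1$. To see this bound, note that the derivatives are controlled by (A.1). Also, $u(x)+v(y)$ is the difference of the logarithms of two plan densities. Each logarithm vanishes somewhere and has oscillation $\lesssim1$. The normalization then controls the means.

Applying (A.5) with the reference pairs $(\bar\mu,\nu)$ and $(\bar\mu,\bar\mu)$ proves the Lipschitz estimate.

For arbitrary reference measures, (A.1) gives $e^{-C/\varepsilon}\le\varpi\le e^{C/\varepsilon}$. Then $\mathcal E\ge e^{-C/\varepsilon}\|z\|^2_{L^2}$ for normalized $z$, and the same proof gives the last assertion. ∎

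*Proof of Lemma 3.2.* Take $\bar\mu=\bar\nu=\nu$ and $\bar f=\bar g=p_\nu$. We have $b(x)^2k(0)=\varpi(x,x)\lesssim1$ and $k(0)\ge1$. Also $b^{-1}=K(b\nu)\le\|b\|_\infty\|\nu\|_\infty$. Together with (A.1), this bounds $b^{\pm1}$ in $C^j$.

Step 2 with $z=(h,-h)$ shows that $\|h\|^2_{L^2(\nu)}\lesssim\langle h,(\mathrm{Id}-P)h\rangle_{L^2(\nu)}$ when $\int h\,d\nu=0$. Since $0\le P\le\mathrm{Id}$, the inverse of $\mathrm{Id}-P^2$ on such functions has norm $\lesssim1$. The identity

$$G\sigma=\varepsilon H\sigma+P^2G\sigma\tag{A.6}$$

then gives $\|G\sigma\|_{C^j}\lesssim\|\sigma\|_*$.

Let $z$ and $z'$ be the normalized perturbations for the pairs $(\mu,\nu)$ and $(\mu,\mu)$. The first component of $z-z'$ is $\varphi[\mu]/\varepsilon$, up to a constant. By (A.3),

$$\mathcal Az=-(0,H\sigma)+\mathcal N,\qquad\mathcal Az'=-(H\sigma,H\sigma)+\mathcal N'.$$

Put $y=\|z\|_{C^1}+\|z'\|_{C^1}$ and $h=G\sigma/\varepsilon$. For small $\delta_*$, (A.4) and (A.5) give

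$$\|\mathcal N\|_{C^j}+\|\mathcal N'\|_{C^j}\lesssim\|\sigma\|_*\,y.$$

By (A.2), $y\lesssim\|H\sigma\|_{C^1}+\|\sigma\|_*y$. We absorb the last term and use $H\sigma=(\mathrm{Id}-P^2)h$. This gives $y\lesssim\|\nabla h\|_\infty$.

The pair $(h,-Ph)$ is normalized, and $\mathcal A(h,-Ph)=(H\sigma,0)$. Applying (A.2) to $z-z'-(h,-Ph)$ yields

$$\|\nabla\varphi[\mu]-\nabla G\sigma\|_{C^j}\lesssim\|\sigma\|_*\|\nabla G\sigma\|_\infty.$$

For small $\delta_*$, the case $j=0$ gives $\|\nabla G\sigma\|_\infty\le2\|\nabla\varphi[\mu]\|_\infty$, and (3.1) follows. Each restriction on $\delta_*$ is polynomial in $\varepsilon$ and independent of $j$. ∎

## B Estimates for the linearized flow

*Proof of Lemma 3.4.*

**Step 1: Frequency localization.** Let $h=G\sigma$. By (A.6),

$$h/b=K\tau,\qquad\tau=b(\varepsilon\sigma+\nu Ph),\qquad|\hat\tau_\xi|\lesssim(1+|\xi|)\|\sigma\|_*.$$

Set $N=3\ell(t)/\sqrt\varepsilon$. For $|\xi|>N$ we have $e^{-\varepsilon|\xi|^2/2}\le(1+t)^{-2}e^{-\varepsilon|\xi|^2/4}$. Splitting the Fourier series at $N$ gives

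$$\|h/b\|_{H^{j+1}}\lesssim\ell(t)^j\|h/b\|_{H^1}+(1+t)^{-2}\|\sigma\|_*.$$

The bounds on $b^{\pm1}$ and the Poincaré inequality for $h$ prove (3.4).

**Step 2: Decay in $H^{-1}$.** Let $\mathcal M=-\operatorname{div}(\nu\nabla\,\cdot\,)$. Equip the zero-mass subspace of $H^{-1}$ with the equivalent inner product $\langle\sigma,\tau\rangle_X=\langle\mathcal M^{-1}\sigma,\tau\rangle$. Since $L=\mathcal MG$,

$$\langle L\sigma,\tau\rangle_X=\langle G\sigma,\tau\rangle,\qquad\|L\sigma\|_X=\|\nabla G\sigma\|_{L^2(\nu)}.$$

For smooth $\tau=\nu u$ of zero mass, $G\tau=\varepsilon(\mathrm{Id}-P^2)^{-1}Pu$. By the spectral theorem for $P$ and density, $L$ is self-adjoint and

$$\langle L\tau,\tau\rangle_X\ge\varepsilon\langle H\tau,\tau\rangle=\varepsilon\sum_\xi e^{-\varepsilon|\xi|^2/2}\big|\widehat{(b\tau)}_\xi\big|^2.$$

Its norm is $\lesssim1$ by Lemma 3.2.

Let $v=\mathcal M^{-1}\sigma$. Elliptic regularity gives $\|v/b\|_{H^{r+2}}\lesssim\|\sigma\|_{H^r}$. Splitting $\langle\sigma,\tau\rangle_X=\langle v/b,b\tau\rangle$ at a frequency $N\ge1$, we obtain the interpolation inequality

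$$|\langle\sigma,\tau\rangle_X|\lesssim\|\sigma\|_{H^r}\Big(e^{\varepsilon N^2/4}\langle L\tau,\tau\rangle_X^{1/2}+N^{-r-1}\|\tau\|_X\Big).$$

Take $\tau=e^{-2tL}\sigma$ and put $y=\|e^{-tL}\sigma\|_X$. Then

$$\langle\sigma,\tau\rangle_X=y^2,\qquad\|\tau\|_X\le y,\qquad\langle L\tau,\tau\rangle_X\le y^2/t.$$

For $t\ge1$, the choice $N=\ell(t)$ gives $y\lesssim(t^{-1/4}+\ell(t)^{-r-1})\|\sigma\|_{H^r}$. For $t\le1$, use $y\le\|\sigma\|_X$. This proves (3.5).

**Step 3: Decay of the velocity.** The spectral theorem and (3.5) give

$$\|Le^{-tL}\sigma\|_X\lesssim(1+t)^{-1}\|e^{-tL/2}\sigma\|_X\lesssim w_{-r-1}(t)\|\sigma\|_{H^r}.$$

This is (3.6) for $j=0$. The general case follows by applying (3.4) to $e^{-tL}\sigma$. ∎

## C Approximate solutions of arbitrary order

*Proof of Lemma 3.6.*

**Step 1: Densities as functions of potentials.** For smooth $F$ and $U$, define

$$\mathsf M_\varepsilon(F)=e^{F/\varepsilon}K\Big(\frac{\nu}{Ke^{F/\varepsilon}}\Big),\qquad\mathsf N_\varepsilon(U)=e^UKe^U.$$

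By symmetry of $K$, $\mathsf M_\varepsilon(F)$ has mass one. Substitution in (2.1) shows that, for a probability density $\mu$,

$$\mu=\mathsf M_\varepsilon(F)\ \Rightarrow\ f_{\mu\nu}=F-\varepsilon\log\mu,\qquad\quad\mu=\mathsf N_\varepsilon(U)\ \Rightarrow\ p_\mu=\varepsilon U-\varepsilon\log\mu.\tag{C.1}$$

The first identity holds up to a constant. We will therefore solve, in formal power series in $\varepsilon$, the system

$$\rho=\mathsf M_\varepsilon(F)=\mathsf N_\varepsilon(U),\qquad\partial_t\rho=\operatorname{div}\big(\rho\nabla(F-\varepsilon U)\big).\tag{C.2}$$

**Step 2: Expansion of the two maps.** Call an operator *local* if its value at $x$ is a smooth function of $x$ and of finitely many derivatives of its arguments at $x$. Taylor expansion of $K=e^{\varepsilon\Delta/2}$ expands $\mathsf N_\varepsilon(U)$ in powers of $\varepsilon$. The coefficients are local, and the leading one is $e^{2U}$.

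Now let $F$ range over a set that is bounded in every $C^j$ and satisfies $\mathrm{Id}-\nabla^2F\ge\kappa\,\mathrm{Id}$, with $\kappa>0$. On $\mathbb R^d$, put

$$\Phi(x)=\tfrac12|x|^2-F(x),\qquad\Gamma(x,z)=\Phi(x)-\Phi(z)-\nabla\Phi(z)\cdot(x-z)\ge\tfrac\kappa2|x-z|^2.$$

Write $K$ as a Gaussian integral over $\mathbb R^d$, and substitute $y=\nabla\Phi(z)$ in the outer integral. This gives

$$\mathsf M_\varepsilon(F)(x)=\int_{\mathbb R^d}\frac{e^{-\Gamma(x,z)/\varepsilon}}{\int_{\mathbb R^d}e^{-\Gamma(x',z)/\varepsilon}dx'}\,M_0(F)(z)\,dz,\qquad M_0(F):=\nu(\mathrm{id}-\nabla F)\det(\mathrm{Id}-\nabla^2F).$$

Apply Laplace's method first to the denominator, with $x'=z+\sqrt\varepsilon\,\omega$, and then to the outer integral, with $z=x+\sqrt\varepsilon\,\omega$. The region $|\omega|>\varepsilon^{-1/8}$ contributes less than any power of $\varepsilon$. On its complement we use Taylor's formula, and odd powers of $\sqrt\varepsilon$ vanish by parity. On the diagonal, the Hessians of $\Gamma$ in $x$ and in $z$ both equal $\nabla^2\Phi$, so the leading Gaussian factors cancel. Thus, for every $J$,

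$$\mathsf M_\varepsilon(F)=\sum_{i=0}^J\varepsilon^iM_i(F)+O(\varepsilon^{J+1})\quad\text{in }L^\infty,\tag{C.3}$$

uniformly in $F$, with local operators $M_i$. This gives a meaning to (C.2) for formal series

$$F=\sum_i\varepsilon^iF_i,\qquad U=\sum_i\varepsilon^iU_i,\qquad\rho=\sum_i\varepsilon^i\rho_i.$$

Since $\mathsf M_\varepsilon$ has mass one, $\int\rho_i=0$ for $i\ge1$, whatever the $F_i$ are.

**Step 3: The leading order.** The density $M_0(F)$ is the pullback of $\nu$ by $\mathrm{id}-\nabla F$. Its derivative in the direction $u$ is therefore

$$\mathcal M_Fu=-\operatorname{div}\big(M_0(F)(\mathrm{Id}-\nabla^2F)^{-1}\nabla u\big).$$

Since $\nabla(F-\frac12|\nabla F|^2)=(\mathrm{Id}-\nabla^2F)\nabla F$, every admissible time-dependent $F$ satisfies

$$\partial_tM_0(F)-\operatorname{div}(M_0(F)\nabla F)=\mathcal M_F\big(\partial_tF+F-\tfrac12|\nabla F|^2\big).\tag{C.4}$$

We use the regularity of periodic optimal transport ([Cor99], together with Schauder estimates). For smooth positive $\mu_0$ and $\nu$, there is a smooth periodic $\chi$ with $\mathrm{Id}-\nabla^2\chi>0$ and $M_0(\chi)=\mu_0$. Define

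$$\Xi_t=\mathrm{id}-(1-e^{-t})\nabla\chi,\qquad F_0(t,\Xi_t(x))=e^{-t}\Big(\chi(x)-\tfrac12(1-e^{-t})|\nabla\chi(x)|^2\Big).$$

The maps $\Xi_t$ are diffeomorphisms. All space-time derivatives of $\Xi_t$ and $\Xi_t^{-1}$ are bounded uniformly in $t$. Direct differentiation gives

$$\nabla F_0(t,\Xi_t)=e^{-t}\nabla\chi=-\partial_t\Xi_t,\qquad\partial_tF_0+F_0-\tfrac12|\nabla F_0|^2=0.\tag{C.5}$$

Moreover, $(\mathrm{Id}-\nabla^2F_0)\circ\Xi_t=(\mathrm{Id}-\nabla^2\chi)(\nabla\Xi_t)^{-1}$ is uniformly positive definite. By (C.4), the functions $F_0$, $\rho_0=M_0(F_0)$ and $U_0=\frac12\log\rho_0$ solve (C.2) at order zero, with $\rho_0(0)=\mu_0$.

**Step 4: The correctors.** We first construct a stationary formal solution. The equation $\mathsf N_\varepsilon(U^*)=\nu$ determines a formal series $U^*$ recursively, because $U_i^*$ enters at order $i\ge1$ as $2\nu U_i^*$. Set $F^*=\varepsilon U^*$. Apply the exact identity

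$$\mathsf M_\varepsilon(\varepsilon U)=e^UK\big(e^U\nu/\mathsf N_\varepsilon(U)\big)$$

to the truncations of $U^*$. It shows that $\mathsf M_\varepsilon(F^*)=\nu$ to all orders. Hence $(F^*,U^*,\nu)$ solves (C.2) formally.

Let $\mathcal Z$ be the space of smooth functions on $[0,\infty)\times\mathbb T^d$ whose space-time derivatives of every order, including order zero, are $O(e^{-t/2})$. We construct the coefficients by induction so that

$$F_i-F_i^*\in\mathcal Z,\qquad U_i-U_i^*\in\mathcal Z,\qquad\rho_i(0)=0\ \text{ for }i\ge1.$$

The first two properties hold for $i=0$.

Let $i\ge1$. The terms containing $F_i$ in the evolution equation at order $i$ are given by the linearization of (C.4) at $F_0$. In view of (C.5), this equation reads

$$\mathcal M_{F_0}\big(\partial_tF_i+F_i-\nabla F_0\cdot\nabla F_i\big)=s_i.\tag{C.6}$$

Here $s_i$ has zero mean and is local in the coefficients of lower order and their time derivatives. The stationary series satisfies the corresponding equation $\mathcal MF_i^*=s_i^*$, where $\mathcal M=-\operatorname{div}(\nu\nabla\,\cdot\,)$.

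By induction, $s_i-s_i^*\in\mathcal Z$. The function $F_0$ and the coefficients of $\mathcal M_{F_0}-\mathcal M$ also belong to $\mathcal Z$. So, for $u=F_i-F_i^*$, equation (C.6) states that $\mathcal M_{F_0}(\partial_tu+u-\nabla F_0\cdot\nabla u)$ equals a known zero-mean element of $\mathcal Z$.

The operator $\mathcal M_{F_0}$ is uniformly elliptic, and all derivatives of its coefficients are bounded. Inverting it on zero-mean functions reduces (C.6) to

$$\partial_tu+u-\nabla F_0\cdot\nabla u=h,\qquad\text{with a known }h\in\mathcal Z.$$

For any smooth initial value, the solution is

$$u(t,\Xi_t(x))=e^{-t}u(0,x)+\int_0^te^{s-t}h(s,\Xi_s(x))\,ds,$$

and it belongs to $\mathcal Z$.

Next, $\rho_i=\mathcal M_{F_0}F_i+r_i$, where $r_i$ has zero mean and depends only on lower orders. By solving an elliptic equation we can thus choose $u(0)$ so that $\rho_i(0)=0$.

Finally, the equation $\rho=\mathsf N_\varepsilon(U)$ determines $U_i$, which enters as $2\rho_0U_i$. Comparison with the stationary series gives $\rho_i\in\mathcal Z$ and $U_i-U_i^*\in\mathcal Z$. This completes the induction.

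**Step 5: Truncation.** Let $\tilde F,\tilde U,\tilde\mu$ be the series $F,U,\rho$ truncated at order $J$. Put $\tilde\varphi=\tilde F-\varepsilon\tilde U$. Then $\tilde\mu$ has mass one and $\tilde\mu_0=\mu_0$.

For small $\varepsilon$, the first three bounds of the lemma hold with $\tilde\varphi$ in place of $\varphi[\tilde\mu]$. The constant $\Lambda$ depends only on the order-zero terms, because the other terms carry a factor $\varepsilon$.

By (C.3) and the expansion of $\mathsf N_\varepsilon$, uniformly in $t$,

$$\|\mathsf M_\varepsilon(\tilde F)-\tilde\mu\|_\infty+\|\mathsf N_\varepsilon(\tilde U)-\tilde\mu\|_\infty\le C_J\varepsilon^{J+1}.$$

Normalizing $\mathsf N_\varepsilon(\tilde U)$ to mass one only adds a constant to $\tilde U$. By (C.1) and Lemma 3.1, the function $\varphi[\tilde\mu]-\tilde\varphi$ has oscillation at most $C_J\varepsilon^{J-C}$. Its gradient is bounded by $C_J\varepsilon^{-C}$ in $C^{2j+1}$. In both bounds the exponent $C$ is independent of $J$. Interpolation gives

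$$\|\nabla\varphi[\tilde\mu]-\nabla\tilde\varphi\|_{C^j}\le C_J\varepsilon^{J/2-C}.$$

The residual $\mathsf e=\partial_t\tilde\mu-\operatorname{div}(\tilde\mu\nabla\tilde\varphi)$ has zero mean. It is a polynomial in $\varepsilon$ whose coefficients vanish up to order $J$. Hence it is $O(\varepsilon^{J+1})$ with all its derivatives, uniformly in $t$. Equation (3.2) holds with

$$\zeta=\nabla\tilde\varphi-\nabla\varphi[\tilde\mu]+\tilde\mu^{-1}\nabla\Delta^{-1}\mathsf e.$$

Choosing $J$ large in terms of $j$ and $q$, and then $\varepsilon$ small, proves the lemma. ∎

## D Rough initial data

In this appendix and the next, $\varepsilon$ is fixed and constants may depend on it. Recall that $s_0=\lfloor d/2\rfloor+2$.

**Lemma D.1.** *There are $c,C>0$ with the following property. Let $T\ge1$, and let $\delta>0$ satisfy $\delta\,\ell(T)^{2s_0+2}\le c$. Then every solution of (2.3) with $W_2(\mu_0,\nu)\le\delta$ satisfies $S(\mu_t)\le C/(1+t)$ on $[0,T]$.*

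*Proof.* Apply Lemma 3.3 with $\tilde\mu\equiv\nu$ and $\zeta=0$. Writing $Y(t)=\|\nabla\varphi_t\|_{C^1}$, we get $W'\le CYW$. Let $[0,T']$ be the largest initial subinterval of $[0,T]$ on which $W\le2\delta$. We work on this interval and abbreviate $\ell=\ell(T)$.

By (3.1), (3.4) and Sobolev embedding,

$$Y\le C\ell^{s_0}\big(\|\nabla\varphi_t\|_{L^2(\nu)}+\delta Y\big)+C\delta T^{-2}.$$

The function $|\nabla\varphi_t|^2$ is $CY^2$-Lipschitz, so $\|\nabla\varphi_t\|^2_{L^2(\nu)}\le I^2+C\delta Y^2$. For small $c$ we can absorb the terms containing $Y$:

$$Y\le C\ell^{s_0}I+C\delta T^{-2}.\tag{D.1}$$

By (3.11), $S\le C_1\delta\ell^{s_0}I+C_1\delta^2T^{-2}$. Whenever $S\ge2C_1\delta^2T^{-2}$, (2.4) therefore gives

$$S'\le-\frac{S^2}{(2C_1\delta\ell^{s_0})^2}.$$

Also $S(\mu_0)\le C\delta^2$, by (3.11) and Lemma 3.1. Since $S$ is nonincreasing,

$$S(\mu_t)\le\frac{C\delta^2\ell^{2s_0}}{1+t},\qquad t\le T'.\tag{D.2}$$

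By Cauchy–Schwarz, (2.4) and (D.2), the integral of $I$ over $[2^i-1,2^{i+1}-1]\cap[0,T']$ is at most $C\delta\ell^{s_0}$. At most $C\ell^2$ of these intervals are nonempty. Hence (D.1) gives

$$\int_0^{T'}Y\,dt\le C\delta\ell^{2s_0+2}.$$

For small $c$, Grönwall's inequality yields $W\le\frac32\delta$ on $[0,T']$. So $T'=T$, and (D.2) proves the lemma. ∎

*Proof of Theorem 2.4.* Let $\delta=W_2(\mu_0',\mu_0)$. Since $S$ is bounded, we may assume that $\delta>0$ is small. Apply Lemma 3.3 to $\mu'_t$, with the smooth solution $\mu_t$ as reference. By Lemma 3.1,

$$W'\le\big(\|\nabla^2\varphi[\mu_t]\|_\infty+CW\big)W.$$

The first coefficient is integrable by (2.5). Thus $W\le C\delta$ up to a time $t_1=c/\delta$. By (2.2), for $t\le t_1$,

$$S(\mu_t')\le S(\mu_t)+C\delta\le\frac{C}{1+t}.$$

At time $t_1$, (2.5) gives

$$W_2(\mu'_{t_1},\nu)\le C\big(\log(1/\delta)\big)^{-s_0-2}.$$

For $T=\delta^{-q}$ we have $\ell(T)^{2s_0+2}\le C_q(\log(1/\delta))^{s_0+1}$. So, for small $\delta$, Lemma D.1 applies from time $t_1$ with this $T$.

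Using the monotonicity of $S$ on $[t_1,2t_1]$, we obtain $S(\mu'_t)\le C/(1+t)$ for all $t\le t_1+T$. At later times, monotonicity gives $S(\mu_t')\le C\delta^q$. This proves the first assertion.

For an empirical measure, use $W_2^2\le CW_1$. Partitioning the torus into cubes of side about $n^{-1/(d+2)}$ gives $\mathbb EW_1(\mu_0',\mu_0)\le Cn^{-1/(d+2)}$. Changing one sample changes $W_1$ by at most $C/n$. By McDiarmid's inequality, $\mathbb EW_1^a\le C_an^{-a/(d+2)}$ for every $a\ge1$. The second assertion follows from the first with a large exponent. ∎

## E Sharpness of the rates

*Proof of Proposition 2.3.* The kernel $k$ is entire and positive on real arguments. Hence $\operatorname{Re}k\ge c>0$ on some strip $|\operatorname{Im}z|\le r_0$. By (2.1), $\nabla\varphi_t$ extends holomorphically to this strip, with a bound independent of $t$. Its Fourier coefficients are therefore at most $Ce^{-r_0|\xi|}$.

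They are also at most $CI(t)$, because $\mu_t$ is bounded below uniformly in time. Taking a geometric mean of the two bounds gives, for each $\theta\in(0,1)$,

$$\sup_{|\operatorname{Im}z|\le\theta r_0/2}\big(|\nabla\varphi_t|+|\nabla^2\varphi_t|\big)\le C_\theta I(t)^{1-\theta}.\tag{E.1}$$

Suppose that $S(\mu_t)=O(t^{-1-a})$. By (2.4) and Hölder's inequality,

$$\int_T^{2T}I^{1-\theta}dt\le CT^{\theta-a(1-\theta)/2}.$$

For small $\theta$, the right-hand side of (E.1) is thus integrable on $[0,\infty)$. The velocity is real on real arguments. So complex trajectories satisfy $|\frac d{dt}\operatorname{Im}X_t|\le CI^{1-\theta}|\operatorname{Im}X_t|$ as long as they stay in the strip of (E.1).

Trajectories that start in a sufficiently thin strip therefore stay in that of (E.1) forever, and they converge uniformly. Hence $X_\infty$ is real analytic. Then so is $\mu_0=\nu(X_\infty)\det\nabla X_\infty$, which is a contradiction.

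Suppose next that $W_2(\mu_t,\nu)=O(t^{-a})$. By (3.11) and (E.1), $S\le Ct^{-a}I^{1-\theta}$. With $\lambda=2/(1-\theta)$, (2.4) gives $S'\le-c\,t^{a\lambda}S^\lambda$ for $t\ge1$. Therefore

$$S(\mu_t)=O\big(t^{-(1+a\lambda)/(\lambda-1)}\big).$$

The exponent tends to $1+2a$ as $\theta\to0$, which contradicts the first part. ∎
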